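# Universality and undecidability of quadratic integral inequalities on a square

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine which sets of parameters can be described by a homogeneous quadratic integral inequality with rational data, affine in the parameters, on a box of dimension two or more. They are exactly the solution sets of computable sequences of rational linear inequalities. Each of them arises on the unit square from vector-valued functions vanishing on the boundary and a second-order integrand with constant coefficients, whose leading matrix may be singular. Hence there is a single problem on which no algorithmically generated hierarchy of inner relaxations converges. For systems with a positive definite leading matrix, validity remains undecidable, and no algorithm distinguishes an optimal value of 0 from one of at least 1. In one dimension, constant coefficients and a positive definite leading matrix make validity decidable.**

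## I. INTRODUCTION

Energy estimates for partial differential equations (PDEs) reduce questions about stability [3] and time-averaged quantities [4] to convex programs of the form

$$\max_{\gamma\in\mathbb R^s}\ c^T\gamma\quad\text{s.t.}\quad \mathcal F\{u;\gamma\}:=\int_\Omega \partial^ku^T F(x;\gamma)\,\partial^ku\,\mathrm dx\ge0\quad\forall u\in H. \tag{1}$$

Here $\Omega=(0,1)^d$, and $\partial^ku$ lists the derivatives of $u:\Omega\to\mathbb R^q$ of order at most $k$. The entries of the symmetric matrix $F$ are polynomials with rational coefficients, affine in $\gamma$. The space $H$ consists of the smooth functions on $\overline\Omega$ that satisfy $A_\Phi u=0$ on each face $\Phi$, for given constant rational matrices $A_\Phi$. The *leading matrix* is the block of $F$ that couples the derivatives of order exactly $k$.

When $d=1$, feasible points can be sought with semidefinite programs (SDPs). One approach uses sums of squares [5]. Fantuzzi and Wynn [1] introduced another, based on Legendre expansions with tail estimates, for leading matrices independent of $x$. It was extended, and complemented by outer relaxations, in [2]. In an example in [1] the first approach stalls at 41% of the optimum, while the second appears to converge.

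Physical problems, however, usually have $d=2$ or $3$. One would like to know whether some method converges on all of them and, more fundamentally, which convex sets the constraint in (1) can describe. For finite matrix inequalities the latter question is studied in [6], [7].

This work answers both questions for every $d\ge2$.

1. The feasible sets of (1) are exactly the solution sets of computable sequences of rational linear inequalities. Constant coefficients, $k=2$ and Dirichlet conditions suffice to produce all of them (Theorem 1).
2. Suppose in addition that the leading matrix is positive definite. Then the constraint is still undecidable, and no algorithm approximates the optimal value. This holds in a family with fixed $q$ that depends on one integer (Theorem 2).
3. The one-dimensional inequalities corresponding to item 2 are decidable (Proposition 1).

Our systems have many components. We make no claim about scalar inequalities or about particular fluid flows.

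Undecidability has been found before in related settings. Adler [10] and Denef and Lipshitz [11] obtained it for differential equations from Diophantine problems, using many independent variables. Buser and Scarpellini [12] encoded recursively enumerable sets in Fourier coefficients. Other examples are positivity in tensor products of free algebras [13], spectral gaps of lattice systems [14], [15], and stability of nonlinear vector fields [16]. We borrow the encoding of counters by prime powers from Minsky [8] and Conway [9]. The form of Theorem 1 is modelled on Hochman and Meyerovitch's characterization of the entropies of multidimensional shifts [17]. The new ingredient is Lemma 1, which makes constant-coefficient Dirichlet problems on a square perform exact arithmetic on frequencies.

**Notation.** A sequence is *computable* if an algorithm returns its $j$th term on input $j$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Complex functions are identified with pairs of real ones, so Hermitian integrands with coefficients in $\mathbb Q(i)$ are admissible in (1).

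On the unit square we use coordinates $(x,y)$. We set $\phi_m(x)=\sqrt2\sin(m\pi x)$ for $m\ge1$, and $(\phi_m\otimes g)(x,y)=\phi_m(x)g(y)$. The space $V=H^2\cap H_0^1$ on the square carries the norm $\|\Delta u\|$, and $V_1$ is its counterpart on $(0,1)$. Finite sums of modes $\phi_m\otimes\phi_n$ are dense in $V$. Thus, for $k=2$ and Dirichlet conditions, $H$ may be replaced by $V^q$.

## II. MOTIVATING EXAMPLE

Let $L$ be a matrix of second-order differential operators with constant coefficients, and let $M(\gamma)$ be a constant symmetric matrix, affine in $\gamma$. Consider, in weak form on $V^q$, the system

$$u_t+L^*Lu+M(\gamma)u=0. \tag{2}$$

It is a linear, planar relative of the Kuramoto–Sivashinsky equation studied in [1]. Testing with $u$ gives the condition for energy stability,

$$\|Lu\|^2+\int_\Omega u^TM(\gamma)u\ \ge0\qquad\forall u\in V^q. \tag{3}$$

Which stability regions can occur?

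If the only derivatives in $L$ are $\partial_x^2$ and $\partial_y^2$, then (3) splits into one explicit matrix inequality for each sine mode. First derivatives couple infinitely many modes, but this coupling can be controlled exactly. To see why, observe that $\omega^2a^2u_{xx}+u_{yy}=0$ has the solutions $\phi_m(x)\exp(\pm\pi\omega amy)$. Take two such equations, with integer parameters $a$ and $b$, and put $\alpha=am$ and $\beta=bm'$. Their solutions interact along a vertical side through integrals such as

$$I(\omega)=\omega\int_0^1\exp\big(\pi\omega(\alpha-\beta)y\big)\,\mathrm dy .$$

The difference $I(\omega+2i)-I(\omega)$ equals $2i$ if $\alpha=\beta$, and vanishes for all other pairs of integers. A suitable difference of elliptic problems should therefore connect the frequency $m$ to the frequency $am/b$ and to no other. The next section makes this precise.

## III. CHARACTERIZATION OF THE FEASIBLE SETS

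### A. Exact frequency conversion

Let $X=-\partial_x^2$ and $Y=-\partial_y^2$. For $z\in\mathbb Q(i)$ with $\operatorname{Re}z^2\ge1$, let

$$G_z=(z^2X+Y)^{-1}:L^2\to V .$$

Its norm is at most 1, because $|z^2m^2+n^2|\ge m^2+n^2$. An *elementary operator* is a product $G_zD$ with $D\in\{I,\partial_x,\partial_y,X,Y\}$. Each one is bounded on $V$ and amounts to solving one Dirichlet problem.

Define

$$\begin{aligned}C_x(z',z)&=(G_{z'}X)(G_{z'}\partial_x)(G_z)-(G_{z'})(G_{z'}\partial_x)(G_zX),\\ C_y(z',z)&=(G_{z'}Y)(G_{z'}\partial_y)(G_z)-(G_{z'})(G_{z'}\partial_y)(G_zY).\end{aligned}\tag{4}$$

For positive integers $a,b$, and with $\omega_j=11+2ij$, set

$$W_{a,b}=ab\sum_{j=0}^5(-1)^j\binom5j\,\omega_j^9\;C_y(b,b\omega_j)\,C_x(b\omega_j,a\omega_j)\,C_y(a\omega_j,a). \tag{5}$$

This is well defined since $\operatorname{Re}\omega_j^2\ge21$. It is a linear combination, over $\mathbb Q(i)$, of products of nine elementary operators.

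Let $\mathcal P\subset V_1$ consist of the nonzero functions of the form $c\sum_{n\text{ odd}}g_n\phi_n$ with $c\in\mathbb C$ and all $g_n\ge0$. For example, $\phi_1$ and $y(1-y)$ belong to $\mathcal P$.

**Lemma 1 (Frequency conversion):** There are bounded operators $K_1,K_2,\dots$ on $V_1$, each mapping $\mathcal P$ into $\mathcal P$, with the following property. For all positive integers $a,b,m$ and all $g\in V_1$,

$$W_{a,b}(\phi_m\otimes g)=\phi_{am/b}\otimes K_{am}\,g$$

if $am/b$ is an integer whose parity differs from that of $m$. In all other cases $W_{a,b}(\phi_m\otimes g)=0$.

*Proof:* See Appendix I. □

### B. Simulation of counter programs

A *program* acts on an odd positive integer $m$. It has finitely many states, including three distinct ones called *start*, *accept* and *reject*. The last two are terminal. Every other state carries one of two instructions, in which $p$ is an odd positive integer:

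- Multiply $m$ by $p$ and move to a specified state.
- If $p$ divides $m$, divide by $p$ and move to a specified state. Otherwise, leave $m$ unchanged and move to a second specified state.

The exponents in $m$ of finitely many odd primes serve as *registers*. The instructions can increment, decrement and test them. Programs can therefore execute any algorithm on an input stored in one register, provided the others start at zero [8].

Each transition also carries an integer *gain matrix* of size $(r+1)\times(r+1)$, which is the identity unless specified otherwise. We call $m$ *accepted* if it is odd and the run from $(\text{start},m)$ reaches the accept state. In that case $\mu(m)$ is the final integer. We also let $\xi(m)\in\mathbb Z^{r+1}$ be the result of applying the gains of the run, in order, to $(1,0,\dots,0)^T$.

**Lemma 2 (Simulation):** For every program there are $q'\times q'$ second-order operators $\Lambda$ and $B$ with constant coefficients in $\mathbb Q(i)$, a coordinate vector $\boldsymbol e\in\mathbb C^{q'}$, and a coordinate projection $\Pi:\mathbb C^{q'}\to\mathbb C^{r+1}$ with the following properties. The operator $\Lambda$ is diagonal, with entries $z^2X+Y$ where $\operatorname{Re}z^2\ge1$, and $B$ contains no mixed derivatives. Moreover, for all sufficiently small rational $\varepsilon>0$:

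1) The operator $P=\Lambda-\varepsilon B$ maps $V^{q'}$ bijectively onto $(L^2)^{q'}$, and $\|\Delta w\|\le2\|Pw\|$.

2) The bounded operator $\Theta f:=-\Pi P^{-1}(\boldsymbol e\,\Delta f)$ from $V$ to $V^{r+1}$ satisfies

$$\Theta(\phi_m\otimes g)=\begin{cases}\xi(m)\,\phi_{\mu(m)}\otimes K^{(m)}g&\text{if $m$ is accepted},\\0&\text{otherwise},\end{cases}\tag{6}$$

where each $K^{(m)}$ is a bounded operator on $V_1$ mapping $\mathcal P$ into $\mathcal P$.

3) If the factor $p$ in one multiplication instruction is allowed to vary, then $\Lambda$ is affine in $p^2$. The objects $B$, $\boldsymbol e$, $\Pi$ and the admissible range of $\varepsilon$ do not depend on $p$.

*Proof:* See Appendix II. □

It follows that for arbitrary $f\in V$ and $w\in V^{q'}$,

$$\Pi w=\Theta f+\rho,\qquad\text{where}\quad\|\Delta\rho\|\le2\|Pw+\boldsymbol e\,\Delta f\|. \tag{7}$$

### C. Realization of a convex set

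We now let a program write the normal vectors of the required half-spaces into the amplitudes $\xi(m)$. It does so at frequencies high enough that the error $\rho$ in (7) is harmless.

**Theorem 1:** For a set $T\subset\mathbb R^s$, the following are equivalent.

(a) $T$ is the feasible set of a problem (1), for some $d$, $k$ and $q$.

(b) $T=\{\gamma:h_j(\gamma)\ge0\text{ for all }j\ge0\}$ for a computable sequence of affine functions $h_j$ with rational coefficients.

(c) $T$ is the set of $\gamma$ for which, on the unit square,

$$\kappa(\gamma)\|Lu\|^2+\int_\Omega u^TM(\gamma)u\ \ge0\qquad\forall u\in V^q. \tag{8}$$

Here $L$ is a second-order matrix operator with constant rational coefficients, while $\kappa$ and $M$ are independent of $(x,y)$ and affine in $\gamma$ with rational coefficients.

If $T$ is bounded, one may take $\kappa\equiv1$ in (c).

*Proof:* Clearly (c) implies (a).

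Assume (a). The tensor-product Bernstein polynomials of $u\in H$ converge to $u$ in $C^k(\overline\Omega)$. They belong to $H$, because their values on a face are linear combinations of values of $u$ on that face. In each degree, the polynomials in $H$ form a subspace defined by rational equations, so those with rational coefficients are dense. Enumerate the rational polynomials in $H$ as $u_0,u_1,\dots$. Then (b) holds with $h_j=\mathcal F\{u_j;\cdot\}$.

It remains to deduce (c) from (b).

*Step 1: Normalization.* Add the constant function 1 to the list. We choose rational affine functions $\ell=(\ell_1,\dots,\ell_r)$, linearly independent and with every $h_j$ in their span, and a vector $\boldsymbol b\in\mathbb Z^r$, such that

$$\kappa:=\boldsymbol b\cdot\ell\ \ge\ |\ell_1|+\dots+|\ell_r|\quad\text{on }T. \tag{9}$$

In general, take for $\ell$ a basis of the span selected from the $h_j$ themselves, and let $\boldsymbol b=(1,\dots,1)$. If $T$ is bounded, take instead $\ell=(1,\gamma_1,\dots,\gamma_s)/R$ and $\boldsymbol b=(R,0,\dots,0)$ for a large integer $R$. This gives $\kappa\equiv1$.

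After clearing denominators, $h_j=\boldsymbol a'_j\cdot\ell$ for a computable sequence $\boldsymbol a_j'\in\mathbb Z^r$. Enumerate all the vectors $n\boldsymbol a'_j+\boldsymbol b$, with $n\ge1$ and $j\ge0$, as $\boldsymbol a_0,\boldsymbol a_1,\dots$. Then

$$\begin{aligned}\gamma\in T&\ \Longrightarrow\ \boldsymbol a_j\cdot\ell(\gamma)\ge\kappa(\gamma)\ge0\ \text{ for all }j,\\ \gamma\notin T&\ \Longrightarrow\ \boldsymbol a_j\cdot\ell(\gamma)<0\ \text{ for some }j.\end{aligned}\tag{10}$$

The second implication follows by taking $n$ large.

*Step 2: The program.* The input $j$ is the exponent of 3. The program first tests all its other registers and rejects unless they are zero. It then computes $\boldsymbol a_j$, leaving $j$ in the input register and not using the register of the prime 5.

Next, for each $i$, it multiplies $m$ by 5 exactly $|a_{j,i}|$ times. Each of these transitions has the gain $\xi_i\mapsto\xi_i+\operatorname{sign}(a_{j,i})\,\xi_0$, where coordinates are numbered from 0 to $r$. The program then accepts.

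The accepted integers are $m=3^jm_0$, with $m_0$ odd and coprime to the register primes. Both $j$ and $m_0$ can be read from $\mu(m)$, so $\mu$ is injective. Furthermore,

$$\xi(m)=(1,\boldsymbol a_j),\qquad \mu(m)\ge5^{\sum_i|a_{j,i}|}\ge|\xi(m)|. \tag{11}$$

*Step 3: The inequality.* Apply Lemma 2. For $u=(f,w)\in V\times V^{q'}$ define

$$Lu=Pw+\boldsymbol e\,\Delta f,\qquad Q_\gamma(\xi)=\operatorname{Re}\Big(\bar\xi_0\sum_{i=1}^r\ell_i(\gamma)\xi_i\Big),$$

$$\mathcal F\{u;\gamma\}=\kappa(\gamma)\|Lu\|^2+\int_\Omega Q_\gamma(\Pi w).$$

This functional has the form (8).

Suppose $\gamma\notin T$, and choose $j$ as in (10). Take $f=\phi_{3^j}\otimes\phi_1$ and solve $Lu=0$ for $w$. By (6),

$$\mathcal F\{u;\gamma\}=\boldsymbol a_j\cdot\ell(\gamma)\,\|K^{(3^j)}\phi_1\|^2<0 .$$

Suppose now that $\gamma\in T$, and let $u$ be arbitrary. In (7), expand

$$\Theta f=\sum_{\mu\ge1}\phi_\mu\otimes v_\mu,\qquad\rho=\sum_{\mu\ge1}\phi_\mu\otimes\rho_\mu .$$

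By (6) and the injectivity of $\mu(\cdot)$, each $v_\mu$ is either zero or a scalar function times $\xi(m)$, where $\mu=\mu(m)$. Hence (10) and (11) give, pointwise in $y$,

$$Q_\gamma(v_\mu)\ge\kappa\,|v_\mu|^2/\mu^2 .$$

By (9), the Hermitian matrix of $Q_\gamma$ has norm at most $\kappa$. Finally, (7) gives

$$\|Lu\|^2\ge\frac14\sum_\mu\pi^4\mu^4\|\rho_\mu\|^2\ge\sum_\mu(\mu^2+1)\|\rho_\mu\|^2 .$$

Combining these estimates,

$$\begin{aligned}\mathcal F\{u;\gamma\}&\ge\kappa\sum_\mu\int_0^1\Big[(\mu^2+1)|\rho_\mu|^2+\frac{|v_\mu|^2}{\mu^2}-2|v_\mu||\rho_\mu|-|\rho_\mu|^2\Big]\mathrm dy\\&=\kappa\sum_\mu\int_0^1\Big(\mu|\rho_\mu|-\frac{|v_\mu|}{\mu}\Big)^2\mathrm dy\ \ge\ 0. \qquad\square\end{aligned}$$

**Remark 1:** The implication from (a) to (b) is the outer approximation by polynomial test functions of [1], [2]. Theorem 1 says that this approximation property is the only restriction on the feasible sets. In particular, every bounded set of type (b) is the energy stability region of a system (2).

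## IV. EXTENSIONS

### A. Positive definite leading matrices

In the proof of Theorem 1 the component $f$ has no equation of its own, so the leading matrix is singular. Undecidability survives when this degeneracy is removed.

**Theorem 2:** Let $E\subset\mathbb N$ be recursively enumerable. There are an integer $q$, second-order matrix operators $L_0,L_1$ with constant rational coefficients, and a coordinate projection $\Pi$ with the following properties. For $N\in\mathbb N$, define on the unit square

$$\mathcal F_N\{u;\gamma\}=\|(L_0+9^NL_1)u\|^2-\gamma\|\Pi u\|^2,\qquad u\in V^q,$$

and let $\gamma_N^\star$ be the largest $\gamma$ for which $\mathcal F_N\ge0$. Then:

1) $\mathcal F_N$ can be written as in (1) with constant rational coefficients and a positive definite leading matrix independent of $\gamma$.

2) $\gamma_N^\star=0$ if $N\in E$, and $\gamma_N^\star\ge1$ if $N\notin E$.

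3) There is $c>0$ with $\mathcal F_N\{u;-1\}\ge c\|u\|^2$ for all $u$ if and only if $N\in E$.

*Proof:* We generate the input $f$ with an auxiliary Dirichlet problem. On $(0,1)$ let

$$\mathcal A(g_1,g_2)=(-g_1''-2g_2'-12g_1,\ -g_2''-6g_1').$$

Suppose that $\mathcal Ag=0$ and that $g$ vanishes at both ends. The second equation says that $g_2'+6g_1$ is a constant $c$, and the first becomes $-g_1''=2c$. Integrating, we find that the kernel is spanned by

$$\psi(t)=t(1-t)\,(1,\ 1-2t)^T .$$

For $U\in V^{2\times2}$, let $\mathcal A_x$ act in $x$ on the first index and $\mathcal A_y$ act in $y$ on the second. Then $\mathcal A_xU=\mathcal A_yU=0$ exactly when $U$ is a multiple of $U^\circ=\psi(x)\psi(y)^T$.

Take $r=0$ and the following program. It rejects unless all registers are zero, multiplies by $p=3^N$, and then runs an algorithm that accepts exactly when the exponent of 3 belongs to $E$. Apply Lemma 2, and for $u=(U,w)$ set

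$$\mathcal F_N\{u;\gamma\}=\|\mathcal A_xU\|^2+\|\mathcal A_yU\|^2+\|Pw+\varepsilon\boldsymbol e\,\Delta U_{11}\|^2-\gamma\|\Pi w\|^2. \tag{12}$$

Part 3 of Lemma 2 gives the stated dependence on $N$.

*Part 1.* For $v\in V$ put $\mathcal N(v)=|v_{xy}|^2-v_{xx}\bar v_{yy}$. Sine expansion shows that $\int_\Omega\mathcal N(v)=0$. With $|\nabla^2v|^2=|v_{xx}|^2+2|v_{xy}|^2+|v_{yy}|^2$, we have pointwise

$$\begin{aligned}|v_{xx}|^2+|v_{yy}|^2+\operatorname{Re}\mathcal N(v)&\ge\tfrac12|\nabla^2v|^2,\\ \tfrac12|z^2v_{xx}+v_{yy}|^2+\operatorname{Re}\big(z^2\mathcal N(v)\big)&\ge\tfrac12|\nabla^2v|^2\qquad(\operatorname{Re}z^2\ge1).\end{aligned}$$

Add these $\mathcal N$ terms to the integrand of (12), using the first for each entry of $U$ and the second for each entry of $w$. Since $|a-\varepsilon b|^2\ge\frac12|a|^2-\varepsilon^2|b|^2$, the leading part of the new integrand is at least $(\frac12-C\varepsilon^2)|\nabla^2u|^2$. The constant $C$ does not depend on $N$, so one small $\varepsilon$ works for all $N$.

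*Part 2.* If $N\notin E$, no integer is accepted and $\Theta=0$. Then (7) gives

$$\|\Pi w\|\le\frac{\|\Delta\Pi w\|}{2\pi^2}\le\|Pw+\varepsilon\boldsymbol e\,\Delta U_{11}\|,$$

so $\gamma=1$ is feasible.

For every $N$, the first three terms of (12) vanish exactly on the multiples of one function $u^\circ=(U^\circ,w^\circ)$, and

$$\Pi w^\circ=\varepsilon\,\Theta\big(x(1-x)y(1-y)\big).$$

If $N\in E$, then $m=1$ is accepted, and $\mu(m)=m\mu(1)$ for every accepted $m$. The $\phi_{\mu(1)}$ component of $\Pi w^\circ$ is therefore a nonzero multiple of $K^{(1)}[y(1-y)]$, which is nonzero. Thus $\mathcal F_N\{u^\circ;\gamma\}<0$ for all $\gamma>0$, while $\gamma=0$ is feasible.

*Part 3.* Part 1 and interpolation give $\mathcal F_N\{u;-1\}\ge c'\|u\|_{H^2}^2-C'\|u\|^2$ with $c'>0$. By Rellich's theorem, this nonnegative functional attains its infimum on $\|u\|=1$. The infimum is zero exactly when $\Pi w^\circ=0$, that is, when $N\notin E$. □

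**Remark 2:** Let $E$ be nonrecursive. Then no algorithm decides whether $\mathcal F_N\{\cdot\,;1\}\ge0$, and none computes $\gamma_N^\star$ to within $1/3$. Moreover, take any algorithm that certifies only feasible values of $\gamma$. There is an $N$ with $\gamma_N^\star\ge1$ for which it never certifies a positive value, since otherwise it would enumerate the complement of $E$.

**Remark 3:** The problems with $N\notin E$ are not strictly feasible, because $u^\circ$ is a null function for every $\gamma$. Our results therefore do not exclude convergence theorems that assume strict feasibility. They do show, by part 3, that this assumption cannot be decided from the data. Strictly feasible problems also have undecidable features. For example, maximize $\gamma_1$ subject to

$$\|\Delta u\|^2-\gamma_1\|u\|^2+\gamma_2\,\mathcal F_N\{u;-1\}\ge0\qquad\forall u\in V^q .$$

The functional is coercive at $\gamma=0$, and the supremum is infinite if and only if $N\in E$.

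### B. Other dimensions

Let $\mathcal F$ be one of the planar functionals above. On the cube, with third coordinate $\zeta$, consider pairs $u=(u_1,u_2)$ of vector fields vanishing on the boundary. Define

$$\widetilde{\mathcal F}\{u;\gamma\}=\int_0^1\big(\mathcal F\{u_1(\cdot,\zeta);\gamma\}+\mathcal F\{u_2(\cdot,\zeta);\gamma\}\big)\,\mathrm d\zeta+\|\mathcal A_\zeta u\|^2 .$$

If $\mathcal F\ge0$, then $\widetilde{\mathcal F}\ge0$. The converse follows by testing with $u_i=v(x,y)\psi_i(\zeta)$. The feasible set is thus unchanged.

A positive definite leading matrix is also preserved. It suffices to add a small positive multiple of

$$|u_{x\zeta}|^2+|u_{y\zeta}|^2-(u_{xx}+u_{yy})\cdot u_{\zeta\zeta},$$

whose integral is zero. By iteration, the characterization in Theorem 1 and the undecidability in Remark 2 hold in every dimension $d\ge2$, still with constant coefficients, $k=2$ and Dirichlet conditions.

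On an interval, standard tools show that Theorem 2 has no analogue.

**Proposition 1:** Let $d=1$ and $k\ge1$. Let $F$ be a constant rational matrix with positive definite leading matrix. Let $H$ be defined by rational homogeneous linear conditions on the endpoint values of $u,\dots,u^{(k-1)}$. Then an algorithm decides, from these data, whether $\mathcal F\ge0$ on $H$.

*Proof:* See Appendix III. □

## V. EXAMPLES

### A. An uncomputable stability threshold

Let $E\subset\{1,2,\dots\}$ be recursively enumerable and nonrecursive. Following Specker [18], put

$$\gamma^\star=1-\sum_{N\in E}4^{-N}.$$

This number is the limit of a computable decreasing sequence of rationals. It cannot be computed to arbitrary prescribed accuracy, since that would decide $E$. By Theorem 1, the interval $[0,\gamma^\star]$ is the energy stability region of one fixed system (2).

For this system, any algorithm that lists rational lower bounds for $\gamma^\star$ stays a fixed positive distance below it. Otherwise, its output and the decreasing sequence would together compute $\gamma^\star$. This covers every algorithmically generated hierarchy of inner SDP relaxations with rational data, because their values can be found by quantifier elimination.

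The outer bounds obtained from polynomials of increasing degree do converge to $\gamma^\star$. For the same reason, however, no computable function bounds the degree needed to reach a given accuracy.

### B. Sets without a semidefinite representation

Let $T$ be a nonempty closed convex set that contains no line and is semialgebraic over $\mathbb Q$. The affine functions that are nonnegative on $T$ form a convex cone with nonempty interior, so the rational ones among them cut out $T$. These can be listed by quantifier elimination. Hence $T$ is the feasible set of an inequality (8), with no additional decision variables.

This includes the cone of nonnegative ternary sextic forms, which is not the projection of any set defined by a linear matrix inequality [7].

### C. Uniqueness for the Dirichlet problem

Keep the notation of (12), and add a scalar unknown $\chi\in V$. For $u=(U,\chi,w)$ define the square system

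$$\widetilde Lu=\big((\mathcal A_x+\mathcal A_y)U,\ \ -\Delta\chi\ \!-\varepsilon\,\mathcal A_xU,\ \ Pw+\varepsilon\boldsymbol e\,\Delta U_{11}\big),$$

where one such unknown is used for each entry of $\mathcal A_xU$, so that $\chi\in V^{2\times2}$. Let $\widetilde\Pi$ be the orthogonal projection onto the components $\chi$ and $\Pi w$, and let $\widetilde L^\dagger$ be the formal adjoint. Consider the Dirichlet problem

$$\widetilde Lu-v=0,\qquad\widetilde L^\dagger v+\widetilde\Pi u=0. \tag{13}$$

Its principal part is $-A_1\partial_x^2-A_2\partial_y^2$. For small $\varepsilon$, the Hermitian parts of $A_1$ and $A_2$ are positive definite for all $N$, so (13) is strongly elliptic.

Pairing the second equation with $u$ gives $\|v\|^2+\|\widetilde\Pi u\|^2=0$. Any solution therefore has $v=0$, $\chi=0$, $\mathcal A_xU=\mathcal A_yU=0$ and $\Pi w=0$. By the proof of Theorem 2, a nonzero solution exists exactly when $N\notin E$. Uniqueness of $H^2$ solutions of the Dirichlet problem on a square is thus undecidable for strongly elliptic second-order systems of a fixed size with constant rational coefficients.

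## VI. CONCLUSION

From dimension two onwards, quadratic integral inequalities with constant coefficients and Dirichlet conditions describe every set cut out by a computable list of rational half-spaces. No extension of the methods of [1], [2], [5] can therefore converge on the whole class. This remains true among problems with a positive definite leading matrix, so convergence theorems need further hypotheses. We have not settled the corresponding questions for systems with few components, for first-order integrands with Dirichlet conditions, or for intervals with variable coefficients or a singular leading matrix.

## APPENDIX I
## PROOF OF LEMMA 1

Direct integration gives $\int_0^1\phi_m'\phi_{m'}\,\mathrm dx=4mm'/(m'^2-m^2)$ when $m+m'$ is odd, and zero otherwise. The difference in (4) multiplies this number by $\pi^2(m'^2-m^2)$. Consequently,

$$C_x(z',z)\,\phi_m\otimes\phi_n=\frac4{\pi^4}\sum_{m'+m\text{ odd}}\frac{mm'\ \phi_{m'}\otimes\phi_n}{(z'^2m'^2+n^2)^2(z^2m^2+n^2)},$$

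$$C_y(z',z)\,\phi_m\otimes\phi_n=\frac4{\pi^4}\sum_{n'+n\text{ odd}}\frac{nn'\ \phi_m\otimes\phi_{n'}}{(z'^2m^2+n'^2)^2(z^2m^2+n^2)}.$$

Apply $C_y(b,b\omega)C_x(b\omega,a\omega)C_y(a\omega,a)$ to $\phi_m\otimes\phi_n$, and write $\alpha=am$, $\beta=bm'$. The coefficient of $\phi_{m'}\otimes\phi_{n'}$ vanishes unless $m+m'$ is odd and $n+n'$ is even. In that case it equals

$$\frac{64}{\pi^{12}}\,mm'\,\frac n{\alpha^2+n^2}\,\frac{n'}{(\beta^2+n'^2)^2}\,S_\omega, \tag{14}$$

where

$$S_\omega=\sum_{l+n\text{ odd}}\frac{l^2}{(\omega^2\alpha^2+l^2)^3(\omega^2\beta^2+l^2)^3}$$

and $l$ runs over positive integers.

Let $[h]$ denote the fifth divided difference of a function $h(t)$ at the nodes $\alpha^2,\alpha^2,\alpha^2,\beta^2,\beta^2,\beta^2$. The fifth divided difference of $1/(t+c)$ at nodes $t_0,\dots,t_5$ is $-1/\prod_i(t_i+c)$. Hence

$$\omega^{10}S_\omega=\Big[\sum_{l+n\text{ odd}}\frac{\omega^2t}{\omega^2t+l^2}\Big]. \tag{15}$$

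Termwise evaluation is valid because the series converges locally uniformly in a complex neighbourhood of the half-line $t>0$.

Put $\eta=(-1)^{n+1}$. The partial fraction expansions of $\coth$ (for $\eta=1$) and $\tanh$ (for $\eta=-1$) give, when $\operatorname{Re}z>0$,

$$\sum_{l+n\text{ odd}}\frac{z^2}{z^2+l^2}=\frac{\pi z}4\Big(1+2\sum_{\nu\ge1}\eta^\nu \mathrm e^{-\pi\nu z}\Big)-\frac{1+\eta}4 .$$

Insert this in (15) with $z=\omega_j\sqrt t$, divide by $\omega_j$, and form the alternating sum over $j$. The constant has zero divided difference, and the term $\pi\sqrt t/4$ cancels in the sum. The binomial theorem then yields

$$\sum_{j=0}^5(-1)^j\binom5j\omega_j^9S_{\omega_j}=\frac\pi2\,[\Psi], \tag{16}$$

where

$$\Psi(t)=\sqrt t\,\sum_{\nu\ge1}\eta^\nu \mathrm e^{-11\pi\nu\sqrt t}\big(1-\mathrm e^{-2\pi i\nu\sqrt t}\big)^5 .$$

The function $\Psi$ is analytic near the half-line $t>0$. It vanishes to order at least five at the square of every positive integer.

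If $\alpha\ne\beta$, then $[\Psi]$ is a linear combination of the values of $\Psi,\Psi',\Psi''$ at $\alpha^2$ and $\beta^2$, so it is zero. If $\alpha=\beta$, it is the fifth Taylor coefficient of $\Psi$ at $\alpha^2$, namely

$$\tau_{\alpha,\eta}=\alpha\Big(\frac{\pi i}\alpha\Big)^5\sum_{\nu\ge1}\eta^\nu\nu^5\mathrm e^{-11\pi\nu\alpha}.$$

When $\alpha=\beta$ we also have $ab\,mm'=\alpha^2$. Thus (5), (14) and (16) prove the claimed formula for $g=\phi_n$, with

$$K_\alpha\phi_n=\frac{32\,\alpha^2\tau_{\alpha,\eta}}{\pi^{11}}\,\frac n{\alpha^2+n^2}\sum_{n'+n\text{ even}}\frac{n'}{(\alpha^2+n'^2)^2}\,\phi_{n'} .$$

This operator depends only on $\alpha$. It has rank at most two and is bounded on $V_1$, so the formula extends to all $g\in V_1$. Finally, $\tau_{\alpha,1}\ne0$ because its series has positive terms. The remaining factors are positive, and therefore $K_\alpha\mathcal P\subset\mathcal P$.

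## APPENDIX II
## PROOF OF LEMMA 2

Associate with each transition $t$ an operator $Z_t$ as in the table. Lemma 1 gives its action on $\phi_m\otimes g$ for odd $m$.

| Transition | $Z_t$ | $Z_t(\phi_m\otimes g)$ |
|---|---|---|
| multiplication | $p^{-1}W_{p,2}W_{2,1}$ | $p^{-1}\phi_{pm}\otimes K_{2pm}K_{2m}g$ |
| division | $W_{1,2}W_{2,p}$ | $\phi_{m/p}\otimes K_{2m/p}K_{2m}g$ if $p$ divides $m$, otherwise $0$ |
| failed division | $W_{1,2}W_{2,1}-W_{p,2}W_{2,p}$ | $0$ if $p$ divides $m$, otherwise $\phi_m\otimes K_{2m}^2g$ |

In the last row, when $p$ divides $m$, both products give $\phi_m\otimes K_{2m}^2g$ and cancel exactly. For even $m$, every $Z_t$ annihilates $\phi_m\otimes g$, because $2m$ is even and so is $2m/p$ whenever it is an integer.

Each $Z_t$ is a finite sum

$$Z_t=\sum_\lambda c_{t,\lambda}\,(G_{z_{18}}D_{18})\cdots(G_{z_1}D_1),$$

where $c_{t,\lambda}\in\mathbb Q(i)$ and the elementary factors depend on $t$ and $\lambda$. Introduce an unknown $w_\sigma\in V^{r+1}$ for each state $\sigma$. For each product, introduce unknowns $v_{t,\lambda,1},\dots,v_{t,\lambda,18}\in V^{r+1}$, and write $v_{t,\lambda,0}=w_\sigma$ if $t$ leaves $\sigma$. With $\Gamma_t$ the gain of $t$, consider the equations

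$$(z_i^2X+Y)\,v_{t,\lambda,i}-\varepsilon D_i\,v_{t,\lambda,i-1}=0,\qquad 1\le i\le18,$$

$$(X+Y)\Big(w_\sigma-\varepsilon\sum_{t\text{ entering }\sigma}\ \sum_\lambda c_{t,\lambda}\Gamma_t\,v_{t,\lambda,18}\Big)=-\delta_{\sigma,\text{start}}\,(1,0,\dots,0)^T\Delta f .$$

They have the form $(\Lambda-\varepsilon B)w=-\boldsymbol e\,\Delta f$, with $\Lambda$ and $B$ as stated. Let $\Pi w=w_{\text{accept}}$.

The operator $\Lambda^{-1}$ has norm at most 1 from $(L^2)^{q'}$ to $V^{q'}$, and $B$ is bounded in the opposite direction. If $\varepsilon\|B\|\le1/2$, the Neumann series

$$P^{-1}=\sum_{n\ge0}(\varepsilon\Lambda^{-1}B)^n\Lambda^{-1}$$

converges and has norm at most 2. This proves part 1.

We have $-\Lambda^{-1}\boldsymbol e\,\Delta f=\boldsymbol ef$, and passing through one transition takes 19 applications of $\varepsilon\Lambda^{-1}B$. Therefore

$$\Theta f=\sum_{n\ge1}\varepsilon^{19n}\sum_{t_1,\dots,t_n}\Gamma_{t_n}\cdots\Gamma_{t_1}(1,0,\dots,0)^T\ Z_{t_n}\cdots Z_{t_1}f,$$

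where the inner sum is over all paths of transitions from start to accept. By the table, a path annihilates $\phi_m\otimes g$ unless $m$ is odd and the path is the actual run from $(\text{start},m)$. So at most one path contributes. This proves (6), with $K^{(m)}$ a nonzero multiple of a product of operators $K_\alpha$, and part 2 follows.

Finally, $p$ enters $p^{-1}W_{p,2}W_{2,1}$ only through $G_p$ and the $G_{p\omega_j}$. It thus appears only in diagonal entries $p^2X+Y$ and $p^2\omega_j^2X+Y$ of $\Lambda$. This proves part 3.

## APPENDIX III
## PROOF OF PROPOSITION 1

Let $S$ be the leading matrix. On the subspace of $H^k(0,1)^q$ defined by the boundary conditions, use the inner product

$$(u,v)=\int_0^1u^{(k)T}Sv^{(k)}\,\mathrm dx+\sum_{\alpha<k}u^{(\alpha)}(0)^Tv^{(\alpha)}(0).$$

Write $\mathcal F\{u\}=((I+K)u,u)$ with $K$ self-adjoint.

*The low eigenvalues can be approximated.* For $n\ge k$, let $\Pi_n$ retain the values $u^{(\alpha)}(0)$, $\alpha<k$, and truncate the Legendre series of $u^{(k)}$ after degree $n$. The remainder $g=u-\Pi_nu$ has $g^{(k)}$ orthogonal to all polynomials of degree at most $n$. By Taylor's formula, its derivatives of order less than $k$ vanish at both endpoints. Thus $\Pi_n$ is an orthogonal projection that respects the boundary conditions.

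The integration formula for Legendre coefficients [1, Eq. (35)] gives $\|g^{(\alpha)}\|\le C\|g^{(k)}\|/n$ for $\alpha<k$, with $C$ explicit. In $(Kg,v)$ the endpoint terms vanish. Every term containing $g^{(k)}$ involves a derivative of $v$ of order less than $k$, and can be integrated by parts once. It follows that

$$\|K-\Pi_nK\Pi_n\|\le C'/n$$

with $C'$ computable from the data. Hence $K$ is compact. The min–max values $\lambda_1\le\lambda_2\le\cdots$ of $I+K$ tend to 1, and each can be computed to any accuracy from a finite rational eigenvalue problem.

*The nullity can be found exactly.* The kernel of $I+K$ consists of the solutions of the Euler–Lagrange equation that satisfy the prescribed and the natural boundary conditions. Since $S$ is invertible, this equation is a first-order system $y'=Ay$ with $A$ rational. The nullity $\nu$ therefore equals that of a matrix $B_0+B_1\exp(A)$, with $B_0,B_1$ rational.

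Every minor of this matrix is a finite sum $\sum_jc_j\exp(\theta_j)$ with computable algebraic $c_j$ and distinct algebraic $\theta_j$. By the Lindemann–Weierstrass theorem [19], such a sum vanishes only if all $c_j$ do. So $\nu$ is computable.

*The decision.* Search for an index $i$ and an accuracy at which $\lambda_i>0$ is certified. Then refine enclosures of $\lambda_1,\dots,\lambda_i$ until exactly $\nu$ of them contain zero. Those $\nu$ values are zero, and the signs of the others are known. The inequality holds if and only if none is negative.
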